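\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,natbib}
\usepackage[margin=2.25cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathsf{E}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\Op}{O_{\mathbb{P}}(1)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}

\title{A Mean-Value Proof of Asymptotic Linearity for\\ Recursive Nonlinear Impulse Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear impulse response can be estimated by feeding residual order statistics through a fitted structural transition. Vianna (2026) shows that this estimator is \(\sqrt T\)-asymptotically linear with four influence components. That proof differentiates the recursion as a map on a weighted function space, and its key hypothesis is verified through residual empirical-process theory. We give a one-page proof of the same theorem. The fundamental theorem of calculus writes the estimation error exactly as a randomly weighted sum of parameter and quantile errors, and dominated convergence replaces the weights by their limits. Second derivatives, Jacobian recursions, and the functional delta method are not needed. Two further elementary identities show that moment conditions can replace the theorem's high-level quantile expansion, in the vector model as well as the scalar one, with no residual empirical process and no quantile inversion.
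\end{abstract}

\section{Introduction}

\subsection{The linearization problem}

A recursive impulse response is the average gap between two paths of a structural model that differ by one shock at impact. When the shock is a shift of a normal rank, both paths are driven by the unknown innovation quantile functions. \citet{Vianna2026}, cited below as [V], estimates those functions by the order statistics of generated residuals. The main result, [V, Theorem~3.4], is a joint asymptotic linear representation for the resulting responses.

The original argument has two layers. The first proves that the response is Hadamard differentiable in a weighted supremum norm, by an induction over dates with second-order remainders, and applies the functional delta method. The second supports the hypothesis that the residual quantile process has a uniform expansion in that norm. It imports equicontinuity theorems for residual empirical processes, inverts the distribution function on central ranks, and extends the result to the tails.

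Both layers can be avoided. For given ranks, the gap between the paths is a continuously differentiable function of finitely many numbers. Its estimation error therefore equals an averaged gradient times the error in those numbers, with no remainder. Since that error is already of order \(T^{-1/2}\), the averaged gradient only has to be consistent.

\subsection{Contributions}

First, we prove [V, Theorem~3.4] for the vector model, jointly over a fixed collection of responses, with the same four components and the same condition \(S/T\to\infty\) on the number of simulated paths. Appendix~\ref{app:main} contains the whole proof. We assume neither differentiability of the response functional nor a second moment for the fitted paths. Several conditions in [V] are stated verbally; Appendix~\ref{app:assumptions} explains how they give ours.

Next, we replace the second layer. One identity follows the order statistics as the innovations move linearly to the residuals. Another expresses the area between two quantile functions through the distribution functions. Together they give the same representation from moment conditions, without the uniform quantile expansion.

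Finally, we check those moment conditions in the scalar location--scale model. No restriction on the derivative or tail shape of the innovation density is required.

\subsection{Relation to the literature}

The response belongs to the tradition of \citet{KPP1996} and uses the normal-rank construction of \citet{GL2025}. The theorem, its influence function, and the observation that only integrated quantile errors matter are due to [V], whose proof is the only earlier one known to us. \citet{MSW2006} obtain related expansions for multi-step forecasts from smoothed residual von Mises statistics, without a rank shift.

Our tools are classical. Passing from quantiles to distribution functions under a power bound on the weight is the method of \citet{CS1958}, \citet{Shorack1972}, and \citet{Boos1979} for rank statistics and \(L\)-statistics. Differentiating order statistics along a sample path, and identifying a quantile derivative with a conditional mean, are familiar in sensitivity analysis \citep{GLS2000,Hong2009,GPFH2021}. \citet{Kaji2019} and \citet{BK2026} also replace uniform control of quantile processes by integral control, through a delta method in \(L^1\). What we add is a way of combining these devices so that the theorem needs no limit theory in a function space.

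\subsection{Organization}

Section~\ref{sec:model} defines the response and its estimator. Section~\ref{sec:main} states the representation. Section~\ref{sec:moments} removes the quantile expansion from its hypotheses. Section~\ref{sec:conclusion} concludes. The appendices compare assumptions and give the proofs.

\section{Population response and estimator}
\label{sec:model}

This section recalls the construction in [V] and then rewrites it in terms of a single function on a Euclidean space.

\subsection{Structural response and residual quantiles}

The observations satisfy
\[
Y_t=g(Y_{t-1},U_t;\beta_0),\qquad U_t=G(Y_t,Y_{t-1};\beta_0),
\]
where \(\beta_0\) is finite-dimensional and the \(U_t\in\mathbb R^n\) are independent and identically distributed with independent components. Component \(j\) has distribution function \(F_j\) and quantile function \(Q_j\).

Fix a horizon \(h\), an initial state \(y\), a response vector \(a\), a component \(k\), and a shock size \(\delta\). Let \(P_{js}\), for \(j\le n\) and \(s\le h\), be independent uniform ranks. The unshocked path \(Y^0\) starts at \(y\) and iterates \(g\) with innovations \(Q_j(P_{js})\). The shocked path \(Y^\delta\) does the same, except that \(P_{k1}\) is replaced by \(\tau_\delta(P_{k1})\), where \(\tau_\delta(p)=\Phi(\Phi^{-1}(p)+\delta)\). The population response \(\psi\) is the mean of \(a'(Y_h^\delta-Y_h^0)\).

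Given \(\hat\beta\), set \(\hat U_t=G(Y_t,Y_{t-1};\hat\beta)\) for \(t\le T\), and let \(\hat Q_j(p)=\hat U_{j,(\lceil Tp\rceil)}\) be the empirical quantile function of the residuals. The estimator \(\hat\psi\) builds both paths from \((\hat\beta,\hat Q)\) and averages their gap over \(S\) independent rank arrays, drawn independently of the sample.

\subsection{The path response as a function of its inputs}

The two paths use \(N=nh+1\) scalar innovation inputs. Let \(V_1,\ldots,V_{N-1}\) list the ranks \(P_{js}\), let \(V_N=\tau_\delta(P_{k1})\), and let \(j(i)\) be the component to which input \(i\) belongs. The density \(\pi_i\) of \(V_i\) equals one for \(i<N\), while \(\pi_N(p)=\exp\{\delta\Phi^{-1}(p)-\delta^2/2\}\). Because \(p(1-p)\le\exp\{-\Phi^{-1}(p)^2/2\}\),
\begin{equation}
\pi_i(p)+1/\pi_i(p)\le C_\gamma[p(1-p)]^{-\gamma}\qquad\text{for every }\gamma>0.
\label{eq:pi}
\end{equation}

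Write \(\varphi\) for the gap \(a'(Y_h^\delta-Y_h^0)\) as a function of the parameter and the \(N\) inputs, with partial derivatives \(\partial_\beta\varphi\) and \(\partial_i\varphi\). It is continuously differentiable whenever \(g\) is. Its true, fitted, and intermediate arguments are
\[
X_0=\bigl(\beta_0,(Q_{j(i)}(V_i))_{i\le N}\bigr),\quad
X_1=\bigl(\hat\beta,(\hat Q_{j(i)}(V_i))_{i\le N}\bigr),\quad
X_\lambda=X_0+\lambda(X_1-X_0).
\]
The symbol \(\Er\) denotes integration over the ranks with the sample held fixed. The operator \(\Er_{i,p}\) also fixes \(V_i=p\) and integrates over the remaining \(nh-1\) ranks, and \(\Er_S\) averages over the simulated arrays. Thus \(\psi=\Er\varphi(X_0)\) and \(\hat\psi=\Er_S\varphi(X_1)\). Ordinary expectation is \(\E\).

\section{First-order expansion}
\label{sec:main}

\begin{assumption}[Model and transition estimator]
\label{ass:model}
The following conditions hold for each response under study.
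\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The map \(g\) is continuously differentiable, with \(\beta\) ranging over an open ball \(B\) centered at \(\beta_0\). Each \(F_j\) is supported on an interval and has a density \(f_j\) that is positive and continuous on its interior. Also, \(\Er\varphi(X_0)^2<\infty\).
\item \(\sqrt T(\hat\beta-\beta_0)=\ell_T+\op\), where \(\ell_T=T^{-1/2}\sum_{t=1}^TL_t=\Op\).
\item There are \(\kappa>1\), a constant \(e_0\), and deterministic functions \(e_1,\ldots,e_N\), finite almost everywhere, such that, with probability tending to one,
\[
\bigl\{\Er|\partial_\beta\varphi(X_\lambda)|^\kappa\bigr\}^{1/\kappa}\le e_0,
\qquad
\pi_i(p)\bigl\{\Er_{i,p}|\partial_i\varphi(X_\lambda)|^\kappa\bigr\}^{1/\kappa}\le e_i(p)
\]
for all \(\lambda\in[0,1]\), \(p\in(0,1)\), and \(1\le i\le N\).
\end{enumerate}
\end{assumption}

The scaled quantile error and its usual linear approximation are
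\[
\Delta_j=\sqrt T(\hat Q_j-Q_j),\qquad
\xi_j=\frac1{\sqrt T}\sum_{t=1}^T\Xi_{j,t},\qquad
\Xi_{j,t}(p)=\frac{p-\one\{U_{jt}\le Q_j(p)\}}{f_j(Q_j(p))}.
\]

\begin{assumption}[Weighted quantile expansion]
\label{ass:quantile}
Let \(\vartheta_j(p)=f_j(Q_j(p))/[p(1-p)]^{1/2-\zeta_j}\) for some \(\zeta_j\in(0,1/2)\). There are deterministic functions \(r_j\) such that, for all \(j\) and \(i\),
\[
\sup_{0<p<1}\vartheta_j\,|\Delta_j-\xi_j-r_j'\ell_T|=\op,\qquad
\sup_{0<p<1}\vartheta_j\,|r_j|<\infty,\qquad
\int_0^1\frac{e_i}{\vartheta_{j(i)}}\dif p<\infty.
\]
\end{assumption}

Assumption~\ref{ass:quantile} is the high-level hypothesis [V, Assumption~3.1(iv)] together with its tail conditions. Apart from pointwise consistency of \(\hat Q_j\), we use it only through the next statement.

\begin{proposition}[Randomly weighted quantile errors]
\label{prop:weights}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:quantile} hold. Fix \(i\) and put \(j=j(i)\). Let \(w_T\) be random functions and \(w\) a deterministic function, all bounded in absolute value by \(e_i\), with \(w_T(p)\to w(p)\) in probability for almost every \(p\). Then \(e_i\Delta_j\) is integrable with probability tending to one, and
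\begin{equation}
\int_0^1w_T\Delta_j\dif p=\int_0^1w\,(\xi_j+r_j'\ell_T)\dif p+\op.
\label{eq:weights}
\end{equation}
\end{proposition}

Define the direct derivative and the propagation weights by
\[
A=\Er\,\partial_\beta\varphi(X_0),\qquad
\omega_i(p)=\pi_i(p)\,\Er_{i,p}\,\partial_i\varphi(X_0).
\]
Since \(\int\omega_iq_{j(i)}\dif p=\Er[\partial_i\varphi(X_0)q_{j(i)}(V_i)]\), the maps denoted \(\dot\Psi_h^{\mathrm{dist}}[q]\) and \(\dot\Psi_h^{\mathrm{imp}}[q]\) in [V] are \(\sum_{i<N}\int\omega_iq_{j(i)}\dif p\) and \(\int\omega_Nq_k\dif p\). The four terms below are therefore those of [V].

\begin{theorem}[Asymptotic linear representation]
\label{thm:main}
Under Assumptions~\ref{ass:model} and~\ref{ass:quantile}, if \(S/T\to\infty\), then
\begin{equation}
\sqrt T(\hat\psi-\psi)=\frac1{\sqrt T}\sum_{t=1}^T
\bigl(Z_t^{\mathrm{tr}}+Z_t^{\mathrm{res}}+Z_t^{\mathrm{dist}}+Z_t^{\mathrm{imp}}\bigr)+\op,
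\label{eq:main}
\end{equation}
where
\begin{align*}
Z_t^{\mathrm{tr}}&=A'L_t,&
Z_t^{\mathrm{res}}&=\sum_{i\le N}\int_0^1\omega_i\,r_{j(i)}'L_t\dif p,\\
Z_t^{\mathrm{dist}}&=\sum_{i<N}\int_0^1\omega_i\,\Xi_{j(i),t}\dif p,&
Z_t^{\mathrm{imp}}&=\int_0^1\omega_N\,\Xi_{k,t}\dif p.
\end{align*}
The representation holds jointly for finitely many horizons, initial states, response vectors, shocked components, and shock sizes.
\end{theorem}

If the stacked influence terms obey a central limit theorem, as [V] assumes, the Gaussian limit follows from Slutsky's lemma.

\section{Moment conditions in place of the quantile expansion}
\label{sec:moments}

Verifying Assumption~\ref{ass:quantile} is the most technical part of [V]. The assumption also fails in some simple models. If the innovations are uniform on \((0,1)\) and \(\beta_0\) is known, then \(\Delta_j(p)-\xi_j(p)\to\sqrt T\min_tU_{jt}>0\) as \(p\downarrow0\), while \(\vartheta_j(p)\to\infty\). This section obtains equation~\eqref{eq:weights} directly. Let
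\[
J_{j,t}=\partial_\beta G_j(Y_t,Y_{t-1};\beta_0),\qquad
M_t=\max_j\sup_{\beta\in B}|\partial_\beta G_j(Y_t,Y_{t-1};\beta)|.
\]

\begin{assumption}[Moments]
\label{ass:moments}
The process \(\{Y_t\}\) is strictly stationary and ergodic, and \(G\) is continuously differentiable in \(\beta\in B\). For some \(\gamma\in(0,1/2)\) and \(b>1/(1-\gamma)\), and for all \(i\) and \(j\),
\[
e_i(p)\le C[p(1-p)]^{-\gamma},\qquad
\int_{\mathbb R}[F_j(1-F_j)]^{1/2-\gamma}\dif u<\infty,\qquad
\E M_t^b<\infty.
\]
\end{assumption}

\begin{proposition}[Generated residuals]
\label{prop:residuals}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:moments} hold, and set \(r_j(p)=\E[J_{j,t}\mid U_{jt}=Q_j(p)]\). Then \(\hat Q_j(p)\to Q_j(p)\) in probability for every \(p\). The conclusions of Proposition~\ref{prop:weights} hold whenever \(|w_T|,|w|\le e_i\), the function \(w\) is continuous, and \(w_T\to w\) in probability uniformly on compact subsets of \((0,1)\).
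\end{proposition}

\begin{theorem}[Representation under moment conditions]
\label{thm:moments}
Theorem~\ref{thm:main} remains true with Assumption~\ref{ass:moments} in place of Assumption~\ref{ass:quantile} and with \(r_j\) as in Proposition~\ref{prop:residuals}.
\end{theorem}

This \(r_j\) is the generated-residual correction found in [V, Lemma~B.2]. Assumption~\ref{ass:moments} is an alternative to Assumption~\ref{ass:quantile}; we do not claim that either implies the other.

\begin{corollary}[Scalar location--scale model]
\label{cor:scalar}
Let \(Y_t=\mu(Y_{t-1};\beta_0)+\sigma(Y_{t-1};\beta_0)U_t\) be strictly stationary and ergodic. Suppose that, on \(\mathbb R\times B\), the functions \(\mu\) and \(\sigma\) are continuously differentiable, \(\sigma\) is bounded below by a positive constant, and
\[
|\partial_y\mu|+|\partial_y\sigma|\le C,\qquad
|\partial_\beta\mu|+|\partial_\beta\sigma|\le C(1+|y|)^m
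\]
for some \(m\ge1\). Suppose also that \(\E|Y_t|^q<\infty\) for some \(q>m+1\), the innovation density is as in Assumption~\ref{ass:model}\textup{(i)}, and Assumption~\ref{ass:model}\textup{(ii)} holds. Then equation~\eqref{eq:main} holds when \(S/T\to\infty\).
\end{corollary}

The contraction condition in [V, Assumption~A.2] gives bounded state derivatives and a stationary moment of some order \(q>2\). That suffices when \(m=1\). Faster growth calls for higher moments, as it does in [V].

\section{Conclusion}
\label{sec:conclusion}

The asymptotic linearity of the empirical-residual response follows from exact identities whose coefficients need only be consistent. One identity handles the recursion and proves the theorem of [V]. Two more handle sampling and residual generation when the uniform quantile expansion is not assumed. Table~\ref{tab:comparison} records what each step replaces. The smoothing and bootstrap results of [V] are outside the scope of this paper.

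\begin{table}[ht]
\centering
\caption{Ingredients of the two arguments}
\label{tab:comparison}
\begin{tabular}{p{2.6cm}p{7.2cm}p{5.2cm}}
\toprule
Step & In [V] & Here\\
\midrule
Recursion & Second-order induction over dates and functional delta method (Lemma~C.1) & Fundamental theorem of calculus, equation~\eqref{eq:ftc}\\
\addlinespace
Simulation & Assumed second moment of fitted paths (Lemma~C.2) & Truncation in the same identity\\
\addlinespace
Quantiles & Weighted inversion on central and tail ranks (Lemmas~B.2--B.3) & Fubini's theorem, equation~\eqref{eq:area}\\
\addlinespace
Residuals & Equicontinuity of residual empirical processes (Lemma~B.1) & Piecewise linearity of sorting, equation~\eqref{eq:sort}\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Relation to the original assumptions}
\label{app:assumptions}

This appendix checks that Theorem~\ref{thm:main} covers [V, Theorem~3.4]. It is not used in the later proofs. The hypothesis of that theorem, [V, Assumption~3.1], is described there as a summary of [V, Appendix~A], which supplies the weight \(\vartheta_j\) and states the tail requirement explicitly as [V, Assumption~A.1]. Our conditions on \(g\), \(f_j\), \(\hat\beta\), \(\Delta_j\), and \(r_j\) are taken from those assumptions; interval support is implicit in their use of the inverse map. Two points need explanation.

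\subsection{Derivative bounds}

[V, Assumption~3.1(i)] bounds the path derivatives by an envelope in \(L^{2+\eta}\). [V, Assumption~A.1] requires the conditional \(L^{2+\eta}\) norms, multiplied by \(\pi_i/\vartheta_{j(i)}\), to be integrable. We read these bounds as valid on a neighborhood of \((\beta_0,Q)\), which is how they are used in the proofs of [V, Proposition~3.3 and Lemmas~C.1--C.2]. Remark~\ref{rem:example} shows that the theorem is false if bounds are imposed only at the true value.

Taking \(\kappa=2+\eta\) gives Assumption~\ref{ass:model}(iii) and the integral condition in Assumption~\ref{ass:quantile}, once the segment from \((\beta_0,Q)\) to \((\hat\beta,\hat Q)\) lies in that neighborhood. For this it is enough that \(\sup_p\vartheta_j|\xi_j|/\sqrt T=\op\). Let \(\Gamma_T\) be the empirical distribution function of the uniform variables \(F_j(U_{jt})\). The inequality \(\Gamma_T(p)\le\sqrt p\,T^{-1}\sum_tF_j(U_{jt})^{-1/2}\) and its upper-tail analogue give \(|\Gamma_T(p)-p|\le\Op\sqrt{p(1-p)}\). Hence
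\[
\sup_p\frac{\vartheta_j|\xi_j|}{\sqrt T}
=\sup_p\frac{|\Gamma_T(p)-p|}{[p(1-p)]^{1/2-\zeta_j}}
\le\Op\sup_p|\Gamma_T(p)-p|^{2\zeta_j}=\op.
\]

\subsection{The second moment of the true path response}

[V, Lemma~C.2] assumes bounded second moments for the fitted paths, which gives \(\Er\varphi(X_0)^2<\infty\) by Fatou's lemma. The derivative bounds with \(\kappa\ge2\) also imply it. Redrawing one rank changes \(\varphi(X_0)\) by a sum, over the one or two inputs that use this rank, of
\[
\int_0^1\partial_i\varphi(X_0)\big|_{V_i=p}\,
\frac{\one\{V_i\le p\}-\one\{\tilde V_i\le p\}}{f_j(Q_j(p))}\dif p,\qquad j=j(i),
\]
where \(\tilde V_i\) is the redrawn value. The two factors are independent. By equation~\eqref{eq:pi}, the numerator has \(L^2\) norm at most \(C[p(1-p)]^{(1-\gamma)/2}\), and the first factor has \(L^2\) norm at most \(Ce_i(p)[p(1-p)]^{-\gamma}\). With \(\gamma=2\zeta_j/3\), Minkowski's inequality bounds the \(L^2\) norm of the integral by \(C\int e_i/\vartheta_j\dif p\). Redrawing the ranks one at a time shows that \(\varphi(X_0)\) minus an independent copy is square integrable. Hence so is \(\varphi(X_0)\).

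\begin{remark}[Differentiability as a postulate]
[V, Assumption~3.1(iii)] lists differentiability of the response functional as a consequence of the tail bounds, and [V, Lemma~C.1] derives it. One could instead postulate Hadamard differentiability and bounded second moments of the fitted paths. The theorem is then immediate. The scaled errors are asymptotically tight by the assumed expansions and \citet[Example~19.12]{vdV1998}, the delta method \citep[Theorem~20.8]{vdV1998} linearizes the response, and Chebyshev's inequality removes the simulation error. Our proof makes neither postulate.
\end{remark}

\begin{remark}[Bounds at the true value are not enough]
\label{rem:example}
Let \(U_t\) be standard normal, \(\beta_0=0\), and
\[
g(y,u;\beta)=\bigl(\beta+u,\;y_1,\;y_2\{c(\beta,y_1)-c(\beta,\beta+u)\}\bigr),\qquad
c(\beta,x)=\frac{\beta^2e^{x^4}}{1+\beta^4e^{x^4}}.
\]
Take \(\hat\beta=T^{-1}\sum_tY_{1t}\) and \(\hat U_t=Y_{1t}-\hat\beta\), so that the quantile expansion is the Gaussian location case of [V, Proposition~3.2]. For the third coordinate, with \(h=3\) and \(\delta=1\),
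\[
\varphi(X_1)=\{\hat Q(\tau_1(P_1))-\hat Q(P_1)\}\,
\{c(\hat\beta,\hat\beta+\hat Q(P_2))-c(\hat\beta,\hat\beta+\hat Q(P_3))\}.
\]
The response functional is identically zero by antisymmetry, so it is differentiable. The path derivatives are bounded at the true value, and all influence terms vanish. Now let \(S=\lfloor T^{5/4}\rfloor\). With probability tending to one, some draw has \(P_1,P_3\in[1/4,3/4]\) and \(P_2>1-T^{-1/2}\). For that draw \(\hat\beta+\hat Q(P_2)\ge\frac12\sqrt{\log T}\), so the path response exceeds \(\hat\beta^{-2}/4\). The draws are conditionally symmetric, so with probability at least \(1/2-o(1)\) we have \(\sqrt T|\hat\psi|\ge\sqrt T/(4S\hat\beta^2)\), which diverges.
\end{remark}

\section{Proof of the main result}
\label{app:main}

Random functions are taken to be jointly measurable. We use Vitali's theorem in the following form: random variables that tend to zero in probability and are bounded in \(L^\kappa\), for some \(\kappa>1\), tend to zero in \(L^1\).

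\subsection{Random weights}

\begin{lemma}[Vanishing weights]
\label{lem:small}
Let \(v_T\) and \(z_T\) be random functions on an interval, with \(|v_T|\le e\) and \(\E z_T^2\le s^2\) for deterministic, almost everywhere finite \(e,s\ge0\) such that \(\int es<\infty\). If \(v_T(x)\to0\) in probability for almost every \(x\), then \(\int|v_Tz_T|=\op\).
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, \(\E\int|v_Tz_T|\le\int(\E v_T^2)^{1/2}s\). The integrand tends to zero almost everywhere and is dominated by \(es\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Replacing \(\Delta_j\) by \(\xi_j+r_j'\ell_T\) changes the integral by at most \(\op\int e_i/\vartheta_j\dif p\). Moreover,
\[
\{\E\xi_j(p)^2\}^{1/2}=\frac{\sqrt{p(1-p)}}{f_j(Q_j(p))}\le\frac1{\vartheta_j(p)},
\qquad |r_j(p)|\le\frac C{\vartheta_j(p)}.
\]
Lemma~\ref{lem:small}, with \(v_T=w_T-w\) and with \(z_T=\xi_j\) or \(z_T=|r_j|\), lets us replace \(w_T\) by \(w\). The same bounds give the integrability claim.
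\end{proof}

\subsection{The representation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Finitely many \(\op\) remainders are jointly \(\op\), so we treat one response. We work on the event that \(\hat\beta\in B\), the bounds in Assumption~\ref{ass:model}(iii) hold, and each \(e_i\Delta_{j(i)}\) is integrable. Its probability tends to one. Off this event, set the weights defined below equal to their limits.

\medskip\noindent\textit{Step 1: an exact identity.}
Put \(H=\varphi(X_1)-\varphi(X_0)\), and let a bar denote the average of a derivative over \(X_\lambda\), \(0\le\lambda\le1\). The fundamental theorem of calculus gives
\begin{equation}
\sqrt T\,H=\bigl(\overline{\partial_\beta\varphi}\bigr)'\sqrt T(\hat\beta-\beta_0)
+\sum_{i=1}^N\overline{\partial_i\varphi}\;\Delta_{j(i)}(V_i).
\label{eq:ftc}
\end{equation}
Define \(\hat A=\Er\,\overline{\partial_\beta\varphi}\) and \(\hat\omega_i(p)=\pi_i(p)\Er_{i,p}\overline{\partial_i\varphi}\), so that \(|\hat\omega_i|,|\omega_i|\le e_i\). Integrating over the ranks yields
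\begin{equation}
\sqrt T\,\Er H=\hat A'\sqrt T(\hat\beta-\beta_0)+\sum_{i=1}^N\int_0^1\hat\omega_i\Delta_{j(i)}\dif p.
\label{eq:integrated}
\end{equation}

\medskip\noindent\textit{Step 2: the weights converge.}
Assumption~\ref{ass:quantile} gives \(\hat Q_j(p)\to Q_j(p)\) in probability for each \(p\). Every subsequence thus has a further subsequence along which, almost surely, the event above eventually holds, \(\hat\beta\to\beta_0\), and \(\hat Q_j\to Q_j\) at all rational ranks. As \(\hat Q_j\) is monotone and \(Q_j\) is continuous, the last convergence is locally uniform on \((0,1)\). Hence \(X_1\to X_0\) for every rank array, so \(H\to0\) and the averaged derivatives tend to the derivatives at \(X_0\). Assumption~\ref{ass:model}(iii) and Vitali's theorem give \(\hat A\to A\), and \(\hat\omega_i(p)\to\omega_i(p)\) wherever \(e_i(p)<\infty\). These limits therefore hold in probability along the full sequence. By Proposition~\ref{prop:weights}, equation~\eqref{eq:integrated} becomes
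\[
\sqrt T\,\Er H=A'\ell_T+\sum_{i=1}^N\int_0^1\omega_i\,(\xi_{j(i)}+r_{j(i)}'\ell_T)\dif p+\op,
\]
which is the right-hand side of equation~\eqref{eq:main}.

\medskip\noindent\textit{Step 3: simulation error.}
With \(I=\one\{|H|>1\}\),
\[
\hat\psi-\psi-\Er H=(\Er_S-\Er)\{\varphi(X_0)+H(1-I)\}+(\Er_S-\Er)\{HI\}.
\]
Given the sample, the first term is centered with variance at most \(2\{\Er\varphi(X_0)^2+1\}/S=o(1/T)\). The second has conditional mean absolute value at most \(2\Er|HI|\). Equation~\eqref{eq:ftc} and H\"older's inequality give
\[
\sqrt T\,\Er|HI|\le v_0\sqrt T|\hat\beta-\beta_0|+\sum_{i=1}^N\int_0^1v_i|\Delta_{j(i)}|\dif p,
\]
where \(v_0=e_0(\Er I)^{1-1/\kappa}\) and \(v_i(p)=e_i(p)(\Er_{i,p}I)^{1-1/\kappa}\). Since \(H\to0\) along the subsequences of Step~2, these weights tend to zero in probability for almost every \(p\). Proposition~\ref{prop:weights}, with \(w_T=v_i\operatorname{sign}\Delta_{j(i)}\) and \(w=0\), shows that the bound is \(\op\). The conditional Chebyshev and Markov inequalities now give \(\sqrt T(\hat\psi-\psi-\Er H)=\op\).
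\end{proof}

\section{Generated residuals under moment conditions}
\label{app:moments}

\subsection{Sampling and sorting}

\begin{proof}[Proof of Proposition~\ref{prop:residuals}]
Drop the index \(j\) and write \(e(p)=C[p(1-p)]^{-\gamma}\). Replace \(\hat\beta\) by \(\beta_0\) on the event \(\hat\beta\notin B\), whose probability tends to zero. Let \(F_T\) and \(Q_T\) be the empirical distribution and quantile functions of the true innovations. We treat \(Q_T-Q\) and \(\hat Q-Q_T\) in turn.

\medskip\noindent\textit{Step 1: the area identity.}
Because \(Q_T(p)-Q(p)=\int[\one\{F_T(u)<p\}-\one\{F(u)<p\}]\dif u\), Fubini's theorem gives
\begin{equation}
\int_0^1w_T(Q_T-Q)\dif p=\int_{\{0<F<1\}}\tilde w_T(u)\{F(u)-F_T(u)\}\dif u.
\label{eq:area}
\end{equation}
Here \(\tilde w_T(u)\) is the average of \(w_T\) between \(F(u)\) and \(F_T(u)\), taken to be \(w(F(u))\) if they coincide. It tends to \(w(F(u))\) in probability.

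The average of \(x^{-\gamma}\) over a subinterval of \([0,1]\) with endpoint \(p\) is at most its average over \((0,p)\), which is \(p^{-\gamma}/(1-\gamma)\). The symmetric bound holds for \((1-x)^{-\gamma}\), and \(e\) is comparable to the sum of these two functions. The average of \(e\) between \(F(u)\) and \(F_T(u)\), and hence \(|\tilde w_T(u)|\), is therefore at most \(C'e(F(u))\). Also, \(T\,\E(F_T-F)^2=F(1-F)\), and \(e(F)\sqrt{F(1-F)}\) is integrable by assumption. These bounds show that \(e|Q_T-Q|\) is almost surely integrable, which justifies equation~\eqref{eq:area}. Since \(\hat Q-Q_T\) is bounded, \(e\Delta\) is integrable too. Lemma~\ref{lem:small} and the substitution \(u=Q(p)\) now give
\begin{equation}
\sqrt T\int_0^1w_T(Q_T-Q)\dif p=\int_{\{0<F<1\}}w(F)\sqrt T(F-F_T)\dif u+\op=\int_0^1w\,\xi\dif p+\op.
\label{eq:sampling}
\end{equation}

\medskip\noindent\textit{Step 2: the sorting identity.}
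Let \(U_t(\lambda)=U_t+\lambda(\hat U_t-U_t)\), and let \(R_t(\lambda)\) be the number of \(s\le T\) with \(U_s(\lambda)\le U_t(\lambda)\). The \(T\) lines start at distinct points almost surely, so they cross at finitely many \(\lambda\). Each order statistic is thus continuous and piecewise linear in \(\lambda\), with the slope of the line that currently holds its rank. Let \(c_m\) be the average of \(w_T\) over \(((m-1)/T,m/T]\). Integrating the slopes gives
\begin{equation}
\int_0^1w_T(\hat Q-Q_T)\dif p
=\frac1T\sum_{t=1}^T\bar c_t(\hat U_t-U_t)
=\Bigl(\frac1T\sum_{t=1}^T\bar c_t\bar J_t\Bigr)'(\hat\beta-\beta_0),
\label{eq:sort}
\end{equation}
where \(\bar c_t=\int_0^1c_{R_t(\lambda)}\dif\lambda\), and \(\bar J_t\) is the average of \(\partial_\beta G(Y_t,Y_{t-1};\cdot)\) over the segment from \(\beta_0\) to \(\hat\beta\).

\medskip\noindent\textit{Step 3: the coefficient converges.}
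Let \(t^*\) be uniform on \(\{1,\ldots,T\}\) and independent of everything else. The law of \((Y_{t^*},Y_{t^*-1})\) does not depend on \(T\). By continuity in \(\beta\), both \(\hat U_{t^*}-U_{t^*}\) and \(\bar J_{t^*}-J_{t^*}\) are \(\op\). In particular, for each \(\epsilon>0\), the fraction \(\nu_T\) of dates with \(|\hat U_t-U_t|>\epsilon\) has mean tending to zero. The empirical distribution function \(F_{T,\lambda}\) of the \(U_t(\lambda)\) satisfies
\[
F_T(u-\epsilon)-\nu_T\le F_{T,\lambda}(u)\le F_T(u+\epsilon)+\nu_T.
\]
The Glivenko--Cantelli theorem and uniform continuity of \(F\) give \(\sup_{\lambda,u}|F_{T,\lambda}(u)-F(u)|=\op\). At \(\lambda=1\) this proves consistency of \(\hat Q(p)\). Since \(R_t(\lambda)/T=F_{T,\lambda}(U_t(\lambda))\), it also gives \(\sup_\lambda|R_{t^*}(\lambda)/T-F(U_{t^*})|=\op\). The variable \(F(U_{t^*})\) is uniform on \((0,1)\), and \(w_T\) converges locally uniformly to the continuous function \(w\). Therefore
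\begin{equation}
\bar c_{t^*}\bar J_{t^*}-w(F(U_{t^*}))J_{t^*}=\op.
\label{eq:date}
\end{equation}

Choose \(\rho\in(1,1/\gamma)\) with \(1/\rho+1/b<1\). For almost every \(\lambda\) the ranks form a permutation, so Jensen's inequality gives \(\E|\bar c_{t^*}|^\rho\le\int e^\rho\dif p<\infty\). The same bound holds for \(w(F(U_{t^*}))\), and \(|\bar J_t|,|J_t|\le M_t\). By H\"older's inequality and Vitali's theorem, the convergence in equation~\eqref{eq:date} holds in \(L^1\). Averaging over \(t^*\) and applying the ergodic theorem,
\[
\frac1T\sum_{t=1}^T\bar c_t\bar J_t
=\frac1T\sum_{t=1}^Tw(F(U_t))J_t+\op
=\int_0^1w\,r\dif p+\op.
\]
Insert this in equation~\eqref{eq:sort}, multiply by \(\sqrt T\), and add equation~\eqref{eq:sampling} to obtain equation~\eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Repeat the proof of Theorem~\ref{thm:main}, using Proposition~\ref{prop:residuals} for consistency and for equation~\eqref{eq:weights}. Only the stronger convergence of the weights needs checking. The function \(e_i/\pi_i\) is now locally bounded, and \(\hat Q_j\to Q_j\) locally uniformly along the subsequences in Step~2. That step therefore applies with \(V_i\) fixed at any \(p_T\to p\in(0,1)\). It gives \(\hat\omega_i(p_T)\to\omega_i(p)\), \(v_i(p_T)\to0\), and, with \(X_0\) in place of \(X_\lambda\), \(\omega_i(p_T)\to\omega_i(p)\). Thus \(\omega_i\) is continuous, and both \(\hat\omega_i\) and \(v_i\) converge locally uniformly.
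\end{proof}

\subsection{The scalar model}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Put \(W_t=1+|Y_t|+|Y_{t-1}|\). Uniformly on \(B\) we have \(|\mu|+|\sigma|\le C(1+|y|)\), so \(|G(Y_t,Y_{t-1};\beta)|\le CW_t\). Since \(\partial_\beta G=-(\partial_\beta\mu+G\,\partial_\beta\sigma)/\sigma\), it follows that \(M_t\le CW_t^{m+1}\). Hence \(\E|U_t|^q<\infty\), and \(\E M_t^b<\infty\) for \(b=q/(m+1)>1\).

By the ergodic theorem, \(\int|\hat Q|^q\dif p=T^{-1}\sum_t|\hat U_t|^q\) is bounded by a constant with probability tending to one. On that event, equation~\eqref{eq:pi} and H\"older's inequality bound the \(\Er\)-moments of every input of \(X_\lambda\), of each order below \(q\). Along a path with inputs \(u_1,\ldots,u_h\), the growth bounds and the chain rule give
\[
|Y_h|\le C\prod_l(1+|u_l|),\qquad
|\partial_{u_s}Y_h|\le C\prod_{l\ne s}(1+|u_l|),\qquad
|\partial_\beta Y_h|\le C\prod_l(1+|u_l|)^m.
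\]
Inputs at different dates are independent under \(\Er\), and \(q>2\). Assumption~\ref{ass:model} therefore holds with any \(\kappa\in(1,q/m)\) and \(e_i=C\pi_i\). Finally, \(F(1-F)\le C(1+|u|)^{-q}\). By equation~\eqref{eq:pi}, Assumption~\ref{ass:moments} holds for any \(\gamma>0\) small enough that \(q(1/2-\gamma)>1\) and \(b(1-\gamma)>1\). Theorem~\ref{thm:moments} applies.
\end{proof}

\end{document}
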